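# On a dqds Algorithm with Logarithmic Depth and Logarithmic Error per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

One step of the dqds algorithm for an $m\times m$ bidiagonal matrix is a serial recurrence of length $m$. The known analysis allows it a relative error $O(mu)$ in the singular values, where $u$ is the unit roundoff. We give a mathematically equivalent step that takes $O(m)$ operations in parallel depth $O(\log m)$ and has relative error $O(u\log m)$. The bound holds for every nonnegative shift with positive computed pivots, regardless of gaps and conditioning. We also show that errors can really grow like $m^2u$ in the conventional one-division form without reversal of the array, whatever the shifts, for orders $m$ up to a constant times $u^{-1/3}$. The exponent range is assumed unbounded throughout.

## 1 Introduction

The singular values of a matrix are usually computed by reducing it to an $m\times m$ upper bidiagonal matrix $B$ and iterating on $B$. Demmel and Kahan [5] showed that relative changes of size $u$ in the entries of $B$ cause relative changes $O(mu)$ in all singular values, however small. The dqds algorithm of Fernando and Parlett [6] exploits this property and is the method used in LAPACK [14].

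Its behaviour in exact arithmetic is well understood. Aishima, Matsuo, Murota and Sugihara [1] proved global convergence for all nonnegative shifts that keep the variables positive, and convergence of order 1.5 for the Johnson shift. Rates for other shifts are surveyed in [2]. Li, Gu and Parlett [11] gave a version that needs $O(\log(m/u))$ steps per singular value.

These results leave two basic questions aside. The first is how rounding errors accumulate. A computed step is an exact step up to relative perturbations $O(u)$ of its input and output [6]. With [5], this bounds the error after $N$ steps by $O(mNu)$. A complete computation normally takes at least of the order of $m$ steps, so the guarantee is no better than $O(m^2u)$. To our knowledge this bound has been neither improved nor shown to be attained.

The second is whether a step can be parallelized without losing accuracy. Steps can be pipelined if their shifts are fixed in advance [13], but a shift such as Johnson's depends on the whole preceding iterate. Fernando and Parlett observed that their recurrence can be adapted to parallel computation; it amounts to a prefix product of $2\times2$ matrices. Mathias [12] analysed such products, including their use for differential qd, and showed that parallel prefix can be much less accurate than serial evaluation. Error analyses exist for cyclic reduction [3] and for a parallel Cholesky factorization [4]. They refer to the entries of a tridiagonal matrix, which in general do not determine its small eigenvalues to high relative accuracy.

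This paper answers both questions, in floating-point arithmetic without overflow or underflow.

The first result (Theorem 4.1) is a dqds step with $O(m)$ operations, depth $O(\log m)$, and relative error $O(u\log m)$ in every singular value. It succeeds for every shift allowed in [1], except possibly within a relative distance $O(u\log m)$ of the upper limit. Thus the parallel step has a better error bound than the serial one, and it uses no extra precision.

The second result (Theorems 5.1 and 5.2) bounds the error after $N$ steps and deflations by $O((m+N\log m)u)$, provided $Nu\log m$ is small. If $mu\log m$ is small, a specific shift rule delivers the $j$ smallest singular values with $N=3j$.

The third result (Theorem 6.1) shows that the conventional step, used without reversal of the array, can produce an error of order $m^2u$ in $2m/3$ steps under rounding to nearest. This holds for all successful shifts, when $m\ge12$ is a multiple of 6 and $m^3u\le1/2000$.

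Several ingredients are classical. We use the variables of a Stieltjes string [7], whose dimension-free conditioning is akin to that of diagonally dominant matrices [15]. We apply cyclic reduction [9] in a hierarchical basis [16], and avoid subtractions in the spirit of [8]. The new point is that the subtractions forced by a shift can be arranged so that the errors of the levels add up without amplification, even when the shifted matrix is nearly singular.

## 2 Notation

Let $q_1,\dots,q_m$ and $e_1,\dots,e_{m-1}$ be the squares of the diagonal and superdiagonal entries of $B$. These floating-point numbers are the input. The singular values are $\sigma_1\ge\dots\ge\sigma_m$. As in [1, 6], we exclude zero entries.

> **Assumption (A)** All $q_k$ and $e_k$ are positive.

Signs do not affect singular values, so we take the diagonal positive and the superdiagonal negative.

> **Assumption (B)** An arithmetic operation or square root with exact result $x$ returns $\mathrm{fl}(x)=x\exp(\delta)$, where $|\delta|\le u$ and $u>0$. Comparisons are exact.

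This holds with $u=2^{-p}$ for $p$-bit binary arithmetic with rounding to nearest and unbounded exponent. Put

$$L=\lceil\log_2m\rceil,\qquad \nu=(L+1)u,\qquad \eta=100\nu. \tag{1}$$

We write $x\simeq_c y$ if $x=y\exp(\delta)$ with $|\delta|\le cu$, and call $c$ an error count. For operands with counts $c$ and $c'$, a computed product or quotient has count $c+c'+1$. A computed sum of nonnegative operands has count $\max\{c,c'\}+1$.

The *depth* of a computation is the length of its longest chain of dependent operations. All partial sums or partial products of $m$ numbers can be formed with $O(m)$ operations in depth at most $2L$ [10].

For a symmetric matrix $A$ we write $A(y)=y^{\mathrm T}Ay$. Inequalities between symmetric matrices refer to these quadratic forms, and $|E|\le A$ means $-A\le E\le A$. The $k$th unit vector is $\mathbf 1_k$. For vectors, $hz$ and $|y|$ are taken entrywise.

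## 3 The dqds algorithm in string variables

We first recall the conventional step, in its usual form with one division [6, 14].

**Algorithm 3.1** The conventional dqds step with shift $s\ge0$

1. $d_1:=q_1-s$.
2. For $k=1,\dots,m-1$, put
$$\hat q_k:=d_k+e_k,\quad t:=q_{k+1}/\hat q_k,\quad \hat e_k:=e_kt,\quad d_{k+1}:=d_kt-s.$$
3. $\hat q_m:=d_m$.

The step *succeeds* if all $d_k$ are positive. In exact arithmetic this happens precisely when $s<\sigma_m^2$. The new matrix $\hat B$ is then the Cholesky factor in

$$\hat B^{\mathrm T}\hat B=BB^{\mathrm T}-sI. \tag{2}$$

A *string* $S$ of order $m$ consists of positive lengths $r_1,\dots,r_m$ and positive masses $\mu_1,\dots,\mu_m$. It represents the bidiagonal matrix $B(S)$ with

$$q_k=\frac1{r_k\mu_k},\qquad e_k=\frac1{\mu_kr_{k+1}}.$$

Every matrix satisfying Assumption (A) has such a representation, namely

$$r_k=\prod_{i<k}\frac{q_i}{e_i},\qquad \mu_k=\frac1{q_kr_k}. \tag{3}$$

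Let $\nabla$ be upper bidiagonal with diagonal $1$ and superdiagonal $-1$, and let $M=\mathrm{diag}(\mu_k)$. Then $B(S)=M^{-1/2}\nabla\,\mathrm{diag}(r_k)^{-1/2}$, and

$$B(S)B(S)^{\mathrm T}=M^{-1/2}KM^{-1/2},\qquad K(y)=\sum_{k=1}^m\frac{(y_k-y_{k-1})^2}{r_k},\quad y_0=0. \tag{4}$$

Put $\lambda_k(S)=\sigma_k(B(S))^2$. The advantage of strings is that the following bound does not involve $m$.

**Lemma 3.1** (Perturbation of a string). *If corresponding entries of $S$ and $S'$ are related by $\simeq_c$, then $\lambda_k(S')\simeq_{2c}\lambda_k(S)$ for all $k$.*

*Proof.* Both $K(y)$ and $M(y)$ change by factors between $\exp(-cu)$ and $\exp(cu)$. Apply the min-max theorem to $K(y)/M(y)$. □

To express a step in these variables we use the classical ground-state identity. For a symmetric matrix $A$ and vectors $h,z$, expanding the squares gives

$$A(hz)=\sum_i h_i(Ah)_iz_i^2-\sum_{i<k}A_{ik}h_ih_k(z_i-z_k)^2. \tag{5}$$

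For a positive vector $h$, define a string $S[h]$ by

$$\hat r_k=\mu_kh_k^2\quad(k\le m),\qquad \hat\mu_k=\frac{r_{k+1}}{h_kh_{k+1}}\quad(k<m),\qquad \hat\mu_m=\frac1{h_m}, \tag{6}$$

and a symmetric matrix $A_h$ by

$$A_h(hz)=h_mz_m^2+\sum_{k<m}\frac{h_kh_{k+1}}{r_{k+1}}(z_k-z_{k+1})^2. \tag{7}$$

**Lemma 3.2** (A step as a linear system). *For every positive $h$,*

$$B(S[h])^{\mathrm T}B(S[h])=M^{-1/2}A_hM^{-1/2}.$$

*If $(K-sM)h=\mathbf 1_m$, then $A_h=K-sM$, so that $B(S)$ and $B(S[h])$ satisfy (2).*

*Proof.* Given $x$, put $z_k=x_k/\sqrt{\hat r_k}$ and $z_{m+1}=0$. Then $hz=M^{-1/2}x$, and

$$\|B(S[h])x\|^2=\sum_{k=1}^m(z_k-z_{k+1})^2/\hat\mu_k=A_h(hz).$$

The second claim follows from (5) and (4). □

We solve this system by a cyclic reduction that keeps the positive and negative parts of $K-sM$ separate.

A *network* $\mathcal N$ has as nodes a subset of $\{0,\dots,m\}$ containing $0$ and $m$. Consecutive nodes are joined by an edge. Each edge has a length $r>0$ and a coupling $\beta\ge0$, and each node has a load $w\ge0$. With $y_0=0$, put

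$$K_{\mathcal N}(y)=\sum_{(i,k)}\frac{(y_k-y_i)^2}{r_{ik}},\qquad W_{\mathcal N}(y)=\sum_iw_iy_i^2+2\sum_{(i,k)}\beta_{ik}y_iy_k,$$

$$A_{\mathcal N}=K_{\mathcal N}-W_{\mathcal N},\qquad \rho(\mathcal N)=\max_{K_{\mathcal N}(y)=1}W_{\mathcal N}(y).$$

We regard these as forms on $\mathbf R^m$ that ignore coordinates which are not nodes. The *weight* of an edge is $c=1/r+\beta$. For an edge not touching $0$, the corresponding off-diagonal entry of $A_{\mathcal N}$ is $-c$.

The initial network $\mathcal N_*$ has all nodes, lengths $r_k$, loads $s\mu_k$ and zero couplings. The load at node $0$ plays no role and is set to zero. Thus

$$A_{\mathcal N_*}=K-sM,\qquad \rho(\mathcal N_*)=s/\lambda_m(S).$$

The *reduction* $R\mathcal N$ removes the first, third, fifth, … of the nodes strictly between $0$ and $m$. Consider a removed node $j$ with load $w$. Let its left edge $(i,j)$ have data $r,\beta,c$, and its right edge $(j,k)$ have data $r',\beta',c'$. Compute

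$$p_j=\Big(\frac1r+\frac1{r'}\Big)-w,\quad \theta=\frac{r'}{r+r'},\quad\theta'=\frac r{r+r'},\quad f=w\theta+\beta,\quad f'=w\theta'+\beta'. \tag{8}$$

The reduction is defined if all the *pivots* $p_j$ are positive. The new edge and the loads at its ends are given by

$$\begin{aligned}
r_{ik}&:=r+r', & \beta_{ik}&:=\theta'f+\theta\beta'+ff'/p_j,\\
w_i&:=w_i+\big(\theta(f+\beta)+f^2/p_j\big),\quad & w_k&:=w_k+\big(\theta'(f'+\beta')+f'^2/p_j\big).
\end{aligned}\tag{9}$$

A surviving node receives at most two increments. After $L$ reductions only the edge $(0,m)$ is left, and the last pivot is $p_m=1/r_{0m}-w_m$.

**Algorithm 3.2** The parallel dqds step with shift $s\ge0$

1. Form $\mathcal N_*$, reduce it $L$ times, and compute $p_m$. Stop with failure if a pivot is not positive.
2. Put $h_0:=0$ and $h_m:=1/p_m$. Going through the levels in reverse order, put $h_j:=(ch_i+c'h_k)/p_j$ for each removed node $j$.
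3. Return $\hat S:=S[h]$.

The nodes of one level are treated simultaneously. The algorithm therefore takes $O(m)$ operations in depth $O(L+1)$. Its only subtractions are those in the pivots.

**Lemma 3.3** (Properties of the reduction). *If the pivots of $\mathcal N$ are positive, then*

$$A_{\mathcal N}(y)=A_{R\mathcal N}(y)+\sum_{j\ \mathrm{removed}}p_j\Big(y_j-\frac{cy_i+c'y_k}{p_j}\Big)^2, \tag{10}$$

*each new edge has weight $cc'/p_j$, and*

$$K_{R\mathcal N}\le K_{\mathcal N},\qquad \rho(\mathcal N)\le\max\{1,\rho(R\mathcal N)\}. \tag{11}$$

*If $\rho(\mathcal N)<1$, then the pivots are positive and $\rho(R\mathcal N)\le\rho(\mathcal N)$.*

*Proof.* Write $y_j=\bar y+\zeta$ with $\bar y=\theta y_i+\theta'y_k$. The terms of $K_{\mathcal N}$ containing $y_j$ add up to

$$\frac{(y_k-y_i)^2}{r+r'}+\Big(\frac1r+\frac1{r'}\Big)\zeta^2,$$

which proves $K_{R\mathcal N}\le K_{\mathcal N}$. Those of $W_{\mathcal N}$ add up to

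$$w\bar y^2+2(\beta y_i+\beta'y_k)\bar y+2\zeta(fy_i+f'y_k)+w\zeta^2.$$

Subtract and complete the square in $\zeta$. Since $\theta p_j+f=c$ and $\theta'p_j+f'=c'$, this gives (10) with the data (9). Comparing coefficients of $y_iy_k$ gives the new weight.

For $t=\max\{1,\rho(R\mathcal N)\}$ we have

$$A_{\mathcal N}\ge A_{R\mathcal N}\ge(1-t)K_{R\mathcal N}\ge(1-t)K_{\mathcal N},$$

so $\rho(\mathcal N)\le t$.

Finally, let $\rho=\rho(\mathcal N)<1$. Then $p_j=A_{\mathcal N}(\mathbf 1_j)>0$. Given $y$ on the surviving nodes, choose the removed coordinates so that the squares in (10) vanish. Then

$$A_{R\mathcal N}(y)=A_{\mathcal N}(y)\ge(1-\rho)K_{\mathcal N}(y)\ge(1-\rho)K_{R\mathcal N}(y).\qquad\square$$

**Lemma 3.4** (Equivalence with the dqds). *In exact arithmetic, Algorithm 3.2 succeeds if and only if $s<\lambda_m(S)$. In that case $B(\hat S)$ is the result of Algorithm 3.1 applied to $B(S)$.*

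*Proof.* If $s<\lambda_m(S)$, then $\rho<1$ at every level by Lemma 3.3. Hence all pivots, including $p_m$, are positive.

Conversely, suppose the pivots are positive. Repeated use of (10) writes $(K-sM)(y)$ as a positive definite sum of squares, the last being $p_my_m^2$. The vector $h$ is positive and annihilates all the other squares. Therefore $(K-sM)h=\mathbf 1_m$, and Lemma 3.2 applies. □

The convergence theorems of [1, 2] thus hold for Algorithm 3.2 in exact arithmetic. The Johnson bound is a minimum of $m$ local expressions, so it too can be computed in logarithmic depth.

As a check, take $m=2$, all lengths and masses equal to $1$, and $s=1/4$. Then $p_1=7/4$, $p_2=5/28$ and $h=(16/5,28/5)$. Formula (6) gives $(\hat q_1,\hat e_1,\hat q_2)=(7/4,4/7,5/28)$, in agreement with Algorithm 3.1.

## 4 Accuracy of one step

In this section we prove the main theorem. It compares the computed step with an exact step whose input and output are both perturbed in ways that barely move the singular values.

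**Theorem 4.1** (Accuracy of the parallel dqds step). *Suppose Assumption (B) holds and $\eta\le1/10$. Apply Algorithm 3.2 to a floating-point string $S$ and shift $s\ge0$, and write $B=B(S)$.*

*(a) If $s\le(1-\eta)\lambda_m(S)$, the step succeeds.*

*(b) Whenever the step succeeds, there are an upper bidiagonal matrix $\tilde B$ and a string $S'$ such that*

$$B(S')^{\mathrm T}B(S')=\tilde B\tilde B^{\mathrm T}-sI,\qquad |\tilde B\tilde B^{\mathrm T}-BB^{\mathrm T}|\le\frac\eta2BB^{\mathrm T}, \tag{12}$$

*and the entries of the computed string $\hat S$ are related to those of $S'$ by $\simeq_{16(L+1)}$.*

*(c) Whenever the step succeeds,*

$$|\lambda_k(\hat S)+s-\lambda_k(S)|\le\eta\,\lambda_k(S)\qquad(k=1,\dots,m). \tag{13}$$

We need two lemmas. The first turns entrywise errors into errors relative to $K_{\mathcal N}$. It relies on the nonnegativity of loads and couplings.

**Lemma 4.1** (Perturbation of a network). *Let $\mathcal N$ and $\mathcal N'$ have the same nodes. Suppose their lengths are related by $\simeq_a$, and their loads and couplings by $\simeq_b$. Then*

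$$\rho(\mathcal N')\le \exp((a+b)u)\,\rho(\mathcal N),$$

$$|A_{\mathcal N'}-A_{\mathcal N}|\le\big[(\exp(au)-1)+(\exp(bu)-1)\rho(\mathcal N)\big]K_{\mathcal N}.$$

*Proof.* Since $\big||y_k|-|y_i|\big|\le|y_k-y_i|$, we have

$$W_{\mathcal N}(|y|)\le\rho(\mathcal N)K_{\mathcal N}(|y|)\le\rho(\mathcal N)K_{\mathcal N}(y).$$

The coefficients of $W_{\mathcal N}$ are nonnegative, so

$$W_{\mathcal N'}(y)\le \exp(bu)W_{\mathcal N}(|y|),\qquad |W_{\mathcal N'}(y)-W_{\mathcal N}(y)|\le(\exp(bu)-1)W_{\mathcal N}(|y|).$$

Combine these with $K_{\mathcal N'}(y)\simeq_aK_{\mathcal N}(y)$. □

The second lemma accounts for the rounding errors.

**Lemma 4.2** (Rounding errors by level). *For each level $\ell$ reached by the computation there is a network $\mathcal N_\ell$, such that the following hold.*

1. *The computed pivots at level $\ell$ are related to the exact pivots of $\mathcal N_\ell$ by $\simeq_3$. In particular, they have the same signs.*
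2. *$\mathcal N_0$ differs from $\mathcal N_*$ only in its loads, which are related by $\simeq_3$.*
3. *For $\ell\ge1$, the lengths of $\mathcal N_\ell$ and $R\mathcal N_{\ell-1}$ are related by $\simeq_1$, and their loads and couplings by $\simeq_{22}$.*
4. *If the step succeeds, let $g$ be the positive vector obtained by performing line 2 of Algorithm 3.2 exactly with the data of $\mathcal N_0,\dots,\mathcal N_L$. Then the entries of $\hat S$ and $S[g]$ are related by $\simeq_{16L+8}$.*

*Proof.* Put $\kappa=1/r+1/r'$. A computed pivot has the form

$$(\kappa\exp(\delta)-w)\exp(\delta')=(\kappa-w\exp(-\delta))\exp(\delta+\delta'),\qquad|\delta|\le2u,\quad|\delta'|\le u.$$

Define $\mathcal N_\ell$ as the stored network of level $\ell$, with the load $w$ of each node to be removed replaced by $w\exp(-\delta)$. At level $L$, treat node $m$ in the same way with $\kappa=1/r_{0m}$. This proves claim 1. Claim 2 follows because forming $s\mu_k$ costs one further rounding.

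The rest of (8) and (9) contains no subtraction. Relative to the exact reduction of $\mathcal N_\ell$, the error counts are at most the following.

| Quantity | Count |
|---|---|
| $r+r'$ | 1 |
| $w,\ \theta,\ \theta'$ | 2 |
| $p_j$ | 3 |
| $f,\ f'$ | 6 |
| $f^2/p_j,\ ff'/p_j,\ f'^2/p_j$ | 17 |
| new couplings and loads | 20 |

Defining $\mathcal N_{\ell+1}$ adds at most 2 to the count of a load, which proves claim 3.

In line 2 the computed $h_m$ has count at most 3, and each level adds at most 8. Hence $h_k\simeq_{8L+3}g_k$, and (6) gives claim 4. □

*Proof of Theorem 4.1.* Note that $\nu\le10^{-3}$.

(a) By Lemmas 4.1 and 4.2, $\rho(\mathcal N_0)\le\exp(3u)(1-\eta)$. If $\rho(\mathcal N_\ell)<1$, the pivots at level $\ell$ are positive. For $\ell<L$, Lemmas 3.3 and 4.1 then give $\rho(\mathcal N_{\ell+1})\le\exp(23u)\rho(\mathcal N_\ell)$. Since $\exp(23\nu)(1-\eta)<1$, the induction continues through level $L$.

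(b) We first construct a matrix $\tilde A$ close to $K-sM$ with $\tilde Ag=\mathbf 1_m$.

Since $p_m>0$, we have $\rho(\mathcal N_L)<1$. Go back through the levels using Lemma 4.1 and (11). This shows that $\mathcal N_*$, all $\mathcal N_\ell$ and all $R\mathcal N_\ell$ satisfy

$$\rho\le\exp(23\nu)<1.03.$$

Also $K_{R\mathcal N_\ell}\le K_{\mathcal N_\ell}\le\exp(\ell u)K$, by (11) and Lemma 4.2. Define

$$E_0=A_{\mathcal N_0}-A_{\mathcal N_*},\qquad E_\ell=A_{\mathcal N_\ell}-A_{R\mathcal N_{\ell-1}}\quad(1\le\ell\le L).$$

Lemma 4.1 gives $|E_\ell|\le25uK$ for every $\ell$. Hence $\tilde A=K-sM+\sum_\ell E_\ell$ satisfies

$$|\tilde A-(K-sM)|\le25\nu K. \tag{14}$$

Adding the identities (10) for $\mathcal N_0,\dots,\mathcal N_{L-1}$ yields

$$\tilde A(y)=p_my_m^2+\sum_{j=1}^{m-1}p_j\Big(y_j-\frac{cy_i+c'y_k}{p_j}\Big)^2,$$

with the exact pivots and weights of these networks. All squares in the sum vanish at $g$, and $p_mg_m=1$. Therefore $\tilde Ag=\mathbf 1_m$.

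The matrix $\tilde A$ need not be tridiagonal, so we next compare it with $A_g$. Put $g_0=z_0=0$ and

$$D_{\mathcal N}(z)=\sum_{(i,k)}c_{ik}\,g_ig_k(z_i-z_k)^2.$$

By (7), $A_g(gz)=g_mz_m^2+D_{\mathcal N_0}(z)$. The last sum in (5) is linear in the off-diagonal entries, and $E_0$ is diagonal. Applying (5) to $\tilde A$ therefore gives

$$\tilde A(gz)=A_g(gz)+\sum_{\ell=1}^L\big(D_{\mathcal N_\ell}(z)-D_{R\mathcal N_{\ell-1}}(z)\big). \tag{15}$$

We claim that $D_{R\mathcal N_\ell}\le D_{\mathcal N_\ell}$. For a removed node $j$, put $P=cg_ig_j$ and $Q=c'g_jg_k$. Since $p_jg_j=cg_i+c'g_k$,

$$\frac{PQ}{P+Q}=\frac{cc'}{p_j}g_ig_k.$$

By Lemma 3.3, this is the coefficient of the new edge in $D_{R\mathcal N_\ell}$. The claim follows from

$$\frac{PQ}{P+Q}(z_i-z_k)^2\le P(z_i-z_j)^2+Q(z_j-z_k)^2.$$

Lemma 4.2 gives $D_{\mathcal N_\ell}(z)\simeq_{22}D_{R\mathcal N_{\ell-1}}(z)$. The sum in (15) is thus at most

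$$\sum_{\ell=1}^L(\exp(22u)-1)\exp(22(\ell-1)u)\,D_{\mathcal N_0}(z)=(\exp(22Lu)-1)D_{\mathcal N_0}(z)$$

in absolute value. It follows that $|\tilde A-A_g|\le23\nu A_g$. Together with (14), this gives

$$A_g\le\frac{1+25\nu}{1-23\nu}K\le1.05K,\qquad |A_g-(K-sM)|\le50\nu K. \tag{16}$$

Take $S'=S[g]$. The matrix $B(S')^{\mathrm T}B(S')+sI$ is tridiagonal and positive definite, so it equals $\tilde B\tilde B^{\mathrm T}$ for an upper bidiagonal $\tilde B$. Now (12) follows from Lemma 3.2, (4) and (16). The statement about $\hat S$ is claim 4 of Lemma 4.2.

(c) By (12) and the min-max theorem,

$$|\lambda_k(S')+s-\lambda_k(S)|\le50\nu\lambda_k(S).$$

In particular, $\lambda_k(S')\le1.05\lambda_k(S)$. By Lemma 3.1,

$$|\lambda_k(\hat S)-\lambda_k(S')|\le(\exp(32\nu)-1)\lambda_k(S')\le35\nu\lambda_k(S).$$

Adding the two bounds proves (13). □

The depth and the operation count are optimal in order, since $\hat q_m$ depends on all the $q_k$ and $e_k$. If the step is performed with unit roundoff $u/(L+1)$ and its output is rounded back to working precision, then (13) and Lemma 3.1 give an error $O(u)$ independent of $m$. This needs only about $\log_2\log_2m$ guard bits in temporary variables.

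## 5 Accuracy and convergence of the whole computation

A complete algorithm needs a deflation of the same depth and accuracy as the step. We express the $d$-deflation of Li, Gu and Parlett [11] in string variables. The constants (1) keep their values for the original order $m$.

**Algorithm 5.1** Deflation of a string of order $n\le m$

1. Compute $h_k:=r_1+\dots+r_k$. Choose $t$ maximizing $\mu_th_t$, and put $d:=1/(\mu_th_t)$.
2. Put $\phi_k:=h_{\min(k,t)}$, $\xi_k:=\mu_k\phi_k^2$ and $H_k:=\xi_1+\dots+\xi_k$ for $k\le n$. Put $\omega_k:=r_{k+1}/(\phi_k\phi_{k+1})$ for $k<n$.
3. Return the string $\hat S$ of order $n-1$ with $\hat r_k:=\omega_kH_k^2$ and $\hat\mu_k:=\xi_{k+1}/(H_kH_{k+1})$.

With parallel partial sums this takes $O(m)$ operations in depth $O(L+1)$.

**Lemma 5.1** (Accuracy of the deflation). *Suppose Assumption (B) holds and $\eta\le1/10$. Let $d$ be the exact value of $1/(\mu_th_t)$ at the computed index $t$, and put $\lambda_n(\hat S)=0$. Then*

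$$\lambda_n(S)\le d\le2m\lambda_n(S),\qquad|\lambda_k(\hat S)-\lambda_k(S)|\le d+\eta\lambda_k(S)\quad(k\le n).$$

*Proof.* First let all quantities be exact, for the given $t$. We have $K\phi=\mathbf 1_t$, so $K_0=K-\mathbf 1_t\mathbf 1_t^{\mathrm T}/h_t$ annihilates $\phi$. By (5),

$$K_0(\phi z)=\sum_{k<n}(z_k-z_{k+1})^2/\omega_k.$$

Let $\nabla_0$ consist of the first $n-1$ rows of $\nabla$, and put $F=\mathrm{diag}(\omega_k)^{-1/2}\nabla_0\,\mathrm{diag}(\xi_k)^{-1/2}$. The last identity says that

$$F^{\mathrm T}F=B(S)B(S)^{\mathrm T}-d\,\mathbf 1_t\mathbf 1_t^{\mathrm T}. \tag{17}$$

For $n\ge2$ we also have $FF^{\mathrm T}=\mathrm{diag}(\omega_k)^{-1/2}J\,\mathrm{diag}(\omega_k)^{-1/2}$, where

$$J(y)=\sum_{k=1}^n(y_k-y_{k-1})^2/\xi_k,\qquad y_0=y_n=0.$$

The vector $H=(H_1,\dots,H_{n-1})$ satisfies $JH=(H_n/\xi_n)\mathbf 1_{n-1}$. Hence (5) gives $J(Hz)=\sum_{k<n}(z_k-z_{k+1})^2/\hat\mu_k$ with $z_n=0$. As in Lemma 3.2, this means $FF^{\mathrm T}=B(\hat S)^{\mathrm T}B(\hat S)$.

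The exact $\lambda_k(\hat S)$, including the appended zero, are therefore the eigenvalues of (17). By Weyl's inequality they lie in $[\lambda_k(S)-d,\lambda_k(S)]$. In particular, $\lambda_n(S)\le d$.

The algorithm has no subtraction. The error counts are $2L$ for $h$ and $\phi$, $4L+2$ for $\xi$ and $\omega$, $6L+2$ for $H$, and $16L+8$ for the output. Lemma 3.1 now gives the bound for the computed $\lambda_k(\hat S)$.

Finally, $(K^{-1})_{kk}=h_k$, and each $\mu_kh_k$ is computed with count $2L+1$. Thus

$$\frac1{\lambda_n(S)}\le\mathrm{tr}(K^{-1}M)=\sum_k\mu_kh_k\le \frac{n\exp((4L+2)u)}d\le\frac{2m}d.\qquad\square$$

A *run* begins by computing the string (3) with parallel partial products and setting $\tau:=0$. It then performs the following two operations in any order.

- **Step.** Apply Algorithm 3.2 with any $s\ge0$ for which it succeeds, and put $\tau:=\tau+s$.
- **Deflation.** If the computed values satisfy $d\le\eta\tau/2$, output $\hat\sigma_n:=\sqrt\tau$, where $n$ is the current order. Continue with the string returned by Algorithm 5.1.

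Trial steps whose results are discarded do not count as operations. The next theorem covers every shift strategy.

**Theorem 5.1** (Accuracy of a run). *Suppose Assumptions (A) and (B) hold. If $\hat\sigma_k$ is output by the $N$th operation of a run and $N\eta\le1/10$, then*

$$\Big|\log\frac{\hat\sigma_k}{\sigma_k}\Big|\le2mu+N\eta. \tag{18}$$

*The term $2mu$ is absent if the input is given as a string.*

*Proof.* The entries in (3) are computed with count at most $2m$. By Lemma 3.1, the initial string has $\lambda_k\simeq_{4m}\sigma_k^2$.

Let $\tau^*$ be the exact sum of the shifts used so far, so that $\tau\simeq_N\tau^*$. Consider $\Lambda=\tau^*+\lambda_k(S)$ for the current string $S$. By (13), a step changes $\Lambda$ by at most $\eta\Lambda$.

The deflation test implies $d\le\eta\tau^*$ for the exact values, because $Nu\le10^{-3}$ and $d$ is computed with count $2L+2$. By Lemma 5.1, a deflation also changes $\Lambda$ by at most $\eta\Lambda$.

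After the $N$th operation, $\Lambda=\tau^*$. The left side of (18) is therefore at most

$$\tfrac12\big(4mu+N|\log(1-\eta)|+Nu\big)+u\le2mu+N\eta.\qquad\square$$

For $N=O(m)$ the bound is $O(mu\log m)$. This is within a logarithmic factor of the bound in [5] for rounding the entries of $B$ once.

To guarantee termination in floating-point arithmetic we use bisection, which also underlies the bound in [11]. Compute $d$ as in Algorithm 5.1, and start from $[s_-,s_+]=[d/(4m),2d]$. While $s_+>(1+\eta)s_-$, try Algorithm 3.2 at the midpoint. Replace $s_-$ by the midpoint on success, and $s_+$ on failure. We call the final $s_-$ the *bisection shift*.

**Theorem 5.2** (Convergence in floating-point arithmetic). *Suppose Assumptions (A) and (B) hold, $m\ge2$ and $m\eta\le1/100$. Consider the run that repeatedly performs two steps with the bisection shift and then a deflation. Its deflation test is always satisfied. For every $j\le m$, it computes the $j$ smallest singular values with*

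$$|\log(\hat\sigma_k/\sigma_k)|\le2mu+3j\eta,$$

*using $O(jm\log(1/u))$ operations in depth $O(j\log m\log(1/u))$.*

*Proof.* Let $\lambda=\lambda_n(S)$ for the current string. By Lemma 5.1 and Theorem 4.1(a), the initial $s_-$ succeeds and the initial $s_+$ is at least $\lambda$. A failed shift exceeds $(1-\eta)\lambda$. So $s_-$ always succeeds and $s_+\ge(1-\eta)\lambda$ always holds.

Since $\eta\ge100u$, each trial multiplies the length of the interval by at most $0.6$, rounding included. The search ends after $O(\log(m/\eta))=O(\log(1/u))$ trials, with $s_-\ge(1-3\eta)\lambda$. By (13), the step with this shift leaves a smallest eigenvalue of at most $4\eta\lambda$.

After two such steps the smallest eigenvalue is at most $16\eta^2\lambda$, and $\tau^*\ge0.9\lambda$. Lemma 5.1 gives

$$d\le32m\eta^2\lambda\le0.36\,\eta\tau^*.$$

The computed test is therefore satisfied. Apply Theorem 5.1 with $N\le3j$. □

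In particular, any fixed number of the smallest singular values can be found to high relative accuracy in depth $O(\log m\log(1/u))$.

## 6 Error growth in the conventional dqds

In this section we show that the bound $O(mNu)$ for Algorithm 3.1 is attained in order of magnitude. The improvement above could therefore not have come from a finer analysis of that algorithm. The arithmetic is binary, with rounding to nearest, $u=2^{-p}$ and unbounded exponent.

**Theorem 6.1** (Quadratic error growth). *Let $m\ge12$ be a multiple of $6$ with $m^3u\le1/2000$, and put $n=2m/3$. There is a floating-point input satisfying Assumption (A) with the following property. Apply Algorithm 3.1 $n$ times in succession, with any nonnegative shifts $s^{(1)},\dots,s^{(n)}$ for which it succeeds. Then the computed matrix $B^{(n)}$ satisfies, for some $k$,*

$$\sigma_k(B^{(n)})^2+\sum_{i=1}^ns^{(i)}\ge\Big(1+\frac{m^2u}{100}\Big)\sigma_k^2. \tag{19}$$

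In exact arithmetic the left side equals $\sigma_k^2$. Zero shifts always succeed, so the statement is not vacuous.

The construction makes the $d_k$ negligible along a long part of the array. Each step then moves that part by one position, and the next lemma lets us control the rounding errors.

**Lemma 6.1** (Directed rounding errors). *Let $0<\gamma<a$ be integers with $au\le1/20$. Put*

$$x'=1-au,\qquad x=x'+\gamma u,\qquad \varphi=\gamma au,\qquad \hat x=\mathrm{fl}\big(x'\,\mathrm{fl}(x/x')\big).$$

*If $\varphi\le0.4$, then $\hat x=x+u$ for odd $\gamma$ and $\hat x=x$ for even $\gamma$. If $0.6\le\varphi\le0.9$, then $\hat x=x$ for odd $\gamma$ and $\hat x=x-u$ for even $\gamma$.*

*Proof.* We have $x/x'=1+(\gamma+\varphi/(1-au))u$, with $0<\varphi/(1-au)<1$. Floating-point numbers in $[1,2]$ have spacing $2u$. So the quotient rounds to $1+\gamma'u$, where $\gamma'$ is the even member of $\{\gamma,\gamma+1\}$.

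Multiplying by $x'$ gives $1-(a-\gamma'+\gamma'au)u$. This lies in $[1/2,1]$, where the spacing is $u$. The number $\gamma'au$ lies in $(0,1/2)$ in the first case and in $(1/2,1)$ in the second, which gives the result. □

*Proof of Theorem 6.1.* Here $n\ge8$ is a multiple of $4$, and $n^3u\le1/5000$. Put

$$v=u^3,\qquad G=20n+1,\qquad a_0=\lfloor0.8/(Gu)\rfloor.$$

For $1\le j\le2n-2$, let $a_j=a_{j-1}-G$ if $j$ is odd, and $a_j=a_{j-1}-1$ if $j$ is even. With $x_j=1-a_ju$, the input is

$$(q_1,e_1,q_2,\dots,q_m)=(v^n,v^{n-1},\dots,v,\ x_0,x_1,\dots,x_{2n-2}).$$

We call the powers of $v$ the *head* and the $x_j$ the *body*. As the body changes, we keep the notation $x_j=1-a_ju$ and put $\gamma_j=a_{j-1}-a_j$.

(i) *The form of a step.* We show by induction that each of the $n$ steps acts as follows. It removes the first head entry, moves the rest of the head and the body one position to the left, and lengthens by one a *tail* that follows the body. At step $i$, only the $x_j$ with $j\ge1$ and $i+j$ odd can change in value. They change by $0$ or $+u$ for even $j$, and by $0$ or $-u$ for odd $j$.

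As long as this description holds, $a_0-n(G+1)\le a_j\le a_0$. Since $(n(G+1)+1)Gu\le441n^3u<0.1$, we obtain

$$0.7\le Ga_ju\le0.8,\qquad 1\le\gamma_j\le n+1\ \ (j\text{ even}),\qquad G-n\le\gamma_j\le G\ \ (j\text{ odd}). \tag{20}$$

In particular, the body is increasing and lies in $(0.995,1)$.

Consider the next step, which starts with $d_1\le q_1$. Suppose $e_k$ is in the head and $d_k\le q_k=ve_k$. Then $\hat q_k=e_k$. Since $e_k$ is a power of two, also $\hat e_k=q_{k+1}$ and $d_{k+1}\le vq_{k+1}$. Hence $d_k\le v$ at the first $k$ for which $e_k$ is in the body.

Within the body, $d_k\le2v$ implies $\hat q_k=e_k$ and $d_{k+1}\le\exp(2u)\,d_kq_{k+1}/e_k$. Any product of distinct ratios $x_j/x_{j-1}$ is at most $x_{2n-2}/x_0<1.01$. By induction, $d_k\le2v$ throughout the body.

Thus a body entry in an $e$-position is copied. A body entry $x_j$ in a $q$-position, with $j\ge1$, becomes $\mathrm{fl}(x_{j-1}\mathrm{fl}(x_j/x_{j-1}))$. At step $i$ the latter entries are those with $i+j$ odd. By (20), the first case of Lemma 6.1 applies for even $j$ and the second for odd $j$. This completes the induction.

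(ii) *The errors accumulate.* We claim that $x_j$ does change at step $i$ whenever $i+j$ is odd and $j\ge i+1$. All $\gamma_j$ are initially odd. By induction on $i$, exactly one of $x_{j-1}$ and $x_j$ has changed in each earlier step. So $\gamma_j$ has the parity of $i$ when step $i$ begins. It is therefore odd for even $j$ and even for odd $j$, and Lemma 6.1 proves the claim.

After $n$ steps, each $x_j$ with $j\ge n+1$ has moved by $nu/2$, upward for even $j$ and downward for odd $j$.

(iii) *The tail stays small.* Every successful step satisfies

$$\hat q_k\le\exp(u)(d_k+e_k),\qquad \hat e_k+d_{k+1}\le\exp(3u)q_{k+1}.$$

Sum these over the new tail, using $\hat q_m=d_m$ and $d_k\le2v$ in the body. The sum $T$ of the tail entries then satisfies $\hat T\le\exp(4u)(T+2v)$. Hence $T\le3nv$ at the end.

(iv) *The effect on the singular values.* Let $C$ and $C'$ be the bidiagonal matrices of order $n$ defined by the initial and the final body. In terms of the entries $q_l=x_{2l-2}$ and $e_l=x_{2l-1}$ of $C$,

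$$(C^{-1})_{ik}^2=\frac1{q_k}\prod_{l=i}^{k-1}\frac{e_l}{q_l}=\frac1{q_i}\prod_{l=i}^{k-1}\frac{e_l}{q_{l+1}}\qquad(i\le k).$$

Since the body is increasing, these numbers lie in $[1,1.01]$, and the same holds for $C'$. Both inverses therefore have squared Frobenius norm at most $0.57n^2$. In particular, all singular values of $C$ and $C'$ exceed $1/n$.

By (i), $(C^{-1})_{ik}^2\ge(C'^{-1})_{ik}^2$ for all $i\le k$. If $i\le n/2$ and $k\ge3n/4+2$, the first product contains at least $n/4$ factors with $l\ge n/2+2$. By (ii), for these pairs,

$$\frac{(C^{-1})_{ik}^2}{(C'^{-1})_{ik}^2}\ge(1+nu/2)^{n/2}\ge1+\frac{n^2u}4.$$

There are at least $n^2/16$ such pairs. Hence

$$\|C^{-1}\|_F^2\ge\|C'^{-1}\|_F^2+\frac{n^4u}{64}\ge\Big(1+\frac{n^2u}{37}\Big)\|C'^{-1}\|_F^2.$$

Since $\|C^{-1}\|_F^2=\sum_k\sigma_k(C)^{-2}$, some $k\le n$ satisfies $\sigma_k(C')^2\ge(1+n^2u/37)\sigma_k(C)^2$.

Finally, $B$ differs from $0\oplus C$, and $B^{(n)}$ from $C'\oplus0$, by at most $\sqrt{3nv}\le u/(40n)$ in norm. Therefore

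$$\frac{\sigma_k(B^{(n)})^2}{\sigma_k^2}\ge\Big(1+\frac{n^2u}{37}\Big)\Big(1-\frac u{10}\Big)\ge1+\frac{n^2u}{40}.$$

As $n^2/40=m^2/90$ and the shifts are nonnegative, (19) follows. □

The example concerns the plain iteration studied in [1], evaluated as in Algorithm 3.1, and it uses a very wide exponent range. LAPACK also splits and reverses the array [14], and would reverse this input. We claim no lower bound for that program.

## 7 Conclusion

In string variables, a dqds step reduces to one positive definite tridiagonal system. Solving it by a suitable cyclic reduction lowers the depth of a step from $O(m)$ to $O(\log m)$, and its error bound from $O(mu)$ to $O(u\log m)$. When $mu\log m$ is small, $O(m)$ steps therefore cause an error $O(mu\log m)$. Under the conditions of Theorem 6.1, the conventional iteration can instead reach order $m^2u$.

The new step has two costs. It uses about $40m$ operations, compared with $5m$ for Algorithm 3.1. Its variables are long products of the $q_k$, the $e_k$ and their reciprocals, so an implementation will generally need to store exponents separately. We have not carried out numerical experiments, and the running time on actual parallel hardware remains to be studied.
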